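\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Long-time dynamics of stochastic integrate-and-fire networks\\ with strong random synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The activity of randomly connected spiking networks is often predicted from a single neuron driven by self-consistent, colored Gaussian noise.
This theory is derived over a fixed time interval, from an initial state that is independent of the synapses, but it is mostly applied to long-time activity.
By then the state of the network depends on its synapses, and it could be trapped in patterns that the theory does not describe.
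Here, we rule this out for stochastic leaky integrate-and-fire networks.
We assume independent, identically distributed weights of order $1/\sqrt{N}$, with mean of order $1/N$ and a finite fourth moment, and a Lipschitz intensity function that is bounded above and away from zero.
Synapses may be pulses, delayed pulses, or exponentially decaying filters.
We prove that at every coupling strength and from any initial voltages, the population statistics of a large network are close to a solution of the self-consistent theory for all but a vanishing fraction of a long observation.
The duration and the network size may diverge at any relative rate, so the result covers the exact stationary state.
We also prove that each time-independent solution supports at most one pattern of single-neuron firing rates.
Spiking fluctuations thus exclude glassy multistability around these solutions, however strong the synapses.
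\end{abstract}

\maketitle

\section{Introduction}
Mean field theories relate the biophysics of single neurons to the activity of large populations.
For integrate-and-fire networks, the classic theory replaces each neuron's recurrent input by white Gaussian noise~\cite{amit,brunel}.
The spike trains that this noise produces are not white, and neither is their sum~\cite{lindner}.
Dynamic mean field theory~\cite{scs} repairs the inconsistency by matching the full covariance of the input to that of the output~\cite{lerchner,dummer,vanmeegen}.

Ocker developed a field theory for leaky integrate-and-fire (LIF) neurons with stochastic spike emission and a hard reset~\cite{ocker}.
For synapses of order $1/N$, it reduces a network of $N$ neurons to a renewal process with a self-consistent input, and it predicts bistable and inhibition-stabilized activity~\cite{ocker,paliwal}.
That limit and its long-time behavior have been studied rigorously~\cite{demasi,fournier,robert,cormier,monmarche}.
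Ocker also observed that each cumulant of the weights generates an effective noise in the membrane voltage, and proposed strong synapses, of order $1/\sqrt{N}$, as an application.
In that scaling the effective noise is colored and of order one.

With strong synapses, the dynamic mean field limit has been proved for spin systems and rate networks on fixed time intervals~\cite{bag,grunwald,moynot,cabana,dlz}.
Those proofs take the initial state to be independent of the weights.
They cannot be restarted, because the network destroys that independence as it runs.
Contraction arguments control spiking networks for all times, but they require weak interactions~\cite{bm,galves}.
Recent theories of pairwise correlations in strongly coupled networks rest on nonrigorous descriptions of the stationary state~\cite{shenhu,clark,wakhloo}.

The missing step has physical content.
An average over weights is blind to attractors with exponentially small basins, and these could dominate the stationary state.
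Calculations for noiseless rate networks find exponentially many equilibria that differ from the states of dynamic mean field theory~\cite{wainrib,stubenrauch}.
Noise and asymmetric connections have long been expected to prevent a glassy phase~\cite{hertz,crisanti}.
We know of no earlier proof, for a nonlinear network with dense random weights of arbitrary strength, that the stationary state obeys the self-consistent theory.

Here, we give such a proof for stochastic LIF networks with independent weights and a bounded, strictly positive, Lipschitz intensity function.
We first show that the long-time activity is self-consistent (Theorem~\ref{thm:main}).
The theory can have several solutions, and we do not determine which one the network selects.
We then show that a time-independent solution fixes the firing rates of the individual neurons in a given network (Theorem~\ref{thm:rates}).
Neither result needs a bound on the coupling strength or an estimate of the mixing time.

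\section{Stochastic integrate-and-fire model}
We use the non-dimensionalized model of Ref.~\cite{ocker},
\begin{equation}\label{eq:lif}
\partial_t v_i=-v_i+E+\sum_{j}J_{ij}\,(G\ast\dot n_j)-\dot n_i v_i ,\qquad i=1,\dots,N.
\end{equation}
The spike train $\dot n_i$ has intensity $f(v_i(t^-))$, and the last term sets $v_i$ to zero at each of its spikes.
We make three assumptions throughout.
\begin{enumerate}
\item[(A1)] The intensity function is Lipschitz, with $0<a\le f\le b<\infty$.
\item[(A2)] The synaptic filter $G$ is a finite signed measure on $[0,\infty)$, with $\int e^{\beta s}|G|(ds)<\infty$ for some $\beta\in(0,1]$.
\item[(A3)] $J_{ii}=0$, and $J_{ij}=J_0/N+gW_{ij}/\sqrt N$ for $i\ne j$. The infinite array $W$ has independent, identically distributed entries with mean zero, variance one, and finite fourth moment.
\end{enumerate}
The parameters $E,J_0\in\mathbb R$ and $g>0$ are arbitrary.
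An example is pulse coupling, $G=\delta_0$, with a threshold-linear intensity that has any positive floor and finite ceiling.
For almost every $W$, we have $\max_{ij}|J_{ij}|\to0$, and the operator norms satisfy $M:=\sup_N\|\bm J\|<\infty$~\cite{ybk}.
We hold $W$ fixed; $\Ex$ does not average over it unless stated.

We generate spikes from independent unit-intensity Poisson measures $U_i$ on $\mathbb R\times[0,b]$.
A point $(t,z)$ of $U_i$ is a spike if $z\le f(v_i(t^-))$.
Points with $z\le a$ are always spikes, and we call them \emph{sure spikes}.
A \emph{run} is a nonanticipating solution of Eq.~\ref{eq:lif} that either is stationary on the whole time axis, or starts at a time $t_0\le0$ with no earlier spikes.
In the second case the initial voltages are arbitrary and may depend on $\bm J$.

It is convenient to pass spike trains through the membrane filter, $\Lk y(t)=\int_{-\infty}^te^{-(t-s)}y(s)\,ds$.
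We define the output and input of neuron $i$ as
\begin{equation}
x_i=\Lk\dot n_i,\qquad \eta_i=\sum_jJ_{ij}x_j .
\end{equation}
The spikes are the jumps of $x_i$.
If a neuron with input $\eta$ last spiked at time $\tau$, its voltage is
\begin{equation}\label{eq:voltage}
v(t)=u(t)-e^{-(t-\tau)}u(\tau),\qquad u=E+G\ast\eta .
\end{equation}
Let $\theta_t$ be the time shift, $\theta_ty(s)=y(t+s)$.
We describe the population around time $t$ by the empirical law
\begin{equation}
\nu^N_t=\frac1N\sum_i\delta_{(\theta_tx_i,\;\theta_t\eta_i)} .
\end{equation}
Paths carry the local Skorokhod topology, and $d$ is a bounded metric for weak convergence of their laws.

\section{Self-consistent colored noise}
Consider one neuron with a prescribed continuous input $\eta$ of polynomial growth.
Each sure spike erases its past, so Eq.~\ref{eq:voltage} and a Poisson measure $U$ define its spike train on the whole time axis.
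We call it the neuron driven by $\eta$.

A law $\nu$ of a pair $(x,\eta)$ is \emph{admissible} if $\eta$ is continuous and $x=\Lk\dot n$ for a spike train that can be realized as a subset of a Poisson process of rate $b$.
Writing $\langle\cdot\rangle_\nu$ for averages under $\nu$, we then have
\begin{equation}\label{eq:moments}
\langle x(t)^4\rangle_\nu\le C,\qquad \langle(x(t)-x(s))^2\rangle_\nu\le C|t-s| .
\end{equation}
From an admissible $\nu$ we construct a second law, $\bar\nu$.
Under $\bar\nu$, the input $\eta$ is Gaussian with
\begin{equation}\label{eq:dmft}
\langle\eta(t)\rangle_{\bar\nu}=J_0\langle x(t)\rangle_\nu,\qquad
\Cov_{\bar\nu}\big(\eta(t),\eta(s)\big)=g^2\langle x(t)x(s)\rangle_\nu ,
\end{equation}
and $x$ is the output of the neuron driven by $\eta$, with $U$ independent of $\eta$.
We call $\nu$ \emph{self-consistent} if $\nu=\bar\nu$.
This is the dynamic mean field theory of Eq.~\ref{eq:lif}.
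At $g=0$ it would reduce to the population-averaged theory of Ref.~\cite{ocker}.

We must allow time-dependent solutions, since our assumptions do not exclude collective oscillations.
A law is \emph{recurrent} if $\theta_{t_k}\nu\to\nu$ for some times $t_k\to\infty$.
Stationary and periodic laws are recurrent.
Let $\mathcal M$ be the set of recurrent self-consistent laws.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). For almost every $W$ and every sequence $T_N\to\infty$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\;\sup_{\rm runs}\;\frac1{T_N}\int_0^{T_N}\Ex\,d(\nu_t^N,\mathcal M)\,dt=0 .
\end{equation}
In particular, $d(\nu_0^N,\mathcal M)\to0$ in probability for stationary runs.
The same holds for a pair of independent runs with the same $\bm J$.
In that case $x$ and $\eta$ have two components, Eq.~\ref{eq:dmft} includes the cross terms, and the two driven neurons use independent Poisson measures.
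\end{theorem}

The duration $T_N$ may grow as slowly as we like, or exceed the lifetime of every metastable state.

\section{Impact of spiking fluctuations on frozen inputs}
We prove Theorem~\ref{thm:main} in three steps.
We write them for one run; for a pair, each time argument also carries the index of the run.
Fix a typical $W$ and a sequence of runs, and choose $t$ uniformly in $[0,T_N]$.

The first step bounds how far the inputs can be from Gaussian.
Spikes emitted during an interval create no such deviation by themselves.
Only the state at the start of the interval can bias the inputs, and its influence on each neuron fades.
Let $\KL$ denote relative entropy.

\begin{proposition}\label{prop:limit}
The laws of $\nu^N_t$ are tight. Under any subsequential limit, almost every $\nu$ has these properties:
\begin{enumerate}
\item[(P1)] $\nu$ is admissible and recurrent.
\item[(P2)] Along the subsequence, $\nu$ is the limit of the empirical laws of deterministic paths $(x_i,\eta_i)$ with $\bm\eta=\bm J\bm x$, and with $N^{-1}\sum_ix_i(s)^4$ bounded for each $s$.
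\item[(P3)] $\KL(\nu\|\bar\nu)<\infty$.
\end{enumerate}
\end{proposition}

The proof is in Appendices~\ref{app:entropy} and~\ref{app:limit}.
The entropy in (P3) is finite over the whole time axis.
A recurrent law can therefore differ from $\bar\nu$ only in a part of the input that is never forgotten.
We call that part the frozen input (Appendix~\ref{app:frozen}).

\begin{proposition}\label{prop:frozen}
If $\nu$ satisfies (P1)--(P3), then $\eta=h+\xi$, where $h$ is a measurable linear function of the path $\eta$.
Under both $\nu$ and $\bar\nu$, the process $\xi$ is centered Gaussian and independent of $h$, and $x$ is the output of the neuron driven by $h+\xi$.
In both cases, the covariance of $\xi$ is
\begin{equation}\label{eq:sigma}
\Sigma(t,s)=g^2\big\langle\Cov\big(x(t),x(s)\,|\,h\big)\big\rangle_\nu .
\end{equation}
\end{proposition}

A glassy state would appear here as a frozen input with the wrong distribution.
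The last step excludes it (Appendix~\ref{app:aux}).

\begin{proposition}\label{prop:gauss}
If $\nu$ satisfies (P1)--(P3), then $h$ has the same law under $\nu$ and $\bar\nu$.
\end{proposition}

The mechanism is as follows.
Part of the covariance in Eq.~\ref{eq:sigma} comes from stochastic spike emission.
That part leaves room to build an auxiliary rate network, with the same $\bm J$, which sustains the same frozen inputs while driven by fresh noise.
The only information in its initial state is each neuron's own frozen input.
But a neuron's frozen input can be read off from the input it receives later.
We show that information of this kind cannot bias the inputs, so the entropy bound improves from a constant to zero.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the three propositions, every subsequential limit of the law of $\nu_t^N$ is carried by recurrent laws with $\nu=\bar\nu$.
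The function $d(\cdot,\mathcal M)$ is bounded and continuous, so its average tends to zero.
This holds for every sequence of runs, which gives the supremum in Eq.~\ref{eq:main}.
\end{proof}

\section{Firing rate patterns in steady states}
Population statistics do not say which neurons are active.
One solution of Eq.~\ref{eq:dmft} could correspond to many different assignments of rates to neurons, as in a spin glass.
We next exclude this for \emph{steady states}, the self-consistent laws that are invariant under time shifts.

\begin{theorem}\label{thm:rates}
Assume (A1)--(A3). The following hold, (b) and (c) for almost every $W$.
\begin{enumerate}
\item[(a)] Steady states exist. In each of them $\eta(t)=H+\xi(t)$, where $H$ is a Gaussian variable and $\xi$ is an independent, centered, stationary Gaussian process whose spectrum has no atoms.
The mean rate $\Phi(H)$ of the neuron, given $H$, satisfies
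\begin{equation}\label{eq:gain}
g^2\langle\Phi'(H)^2\rangle<1 .
\end{equation}
\item[(b)] Let $\nu$ be a steady state, $T_N\to\infty$, and $\epsilon_N\to0$.
For each $N$, take two independent runs with the same $\bm J$.
Let $A_t$ be the event that both empirical laws at time $t$ are within $\epsilon_N$ of $\nu$.
Let $r_i$ and $r_i'$ be the averages of $x_i$ over $[t,t+L]$ in the two runs. Then
\begin{equation}\label{eq:same}
\lim_{L\to\infty}\limsup_{N\to\infty}\frac1{T_N}\int_0^{T_N}\Ex\Big[\frac{1_{A_t}}N\sum_i\Big((r_i-r_i')^2+\big(r_i-\Phi((\bm J\bm r)_i)\big)^2\Big)\Big]dt=0 .
\end{equation}
\item[(c)] Suppose that the empirical laws of stationary runs converge in probability to a steady state, as they do if $\mathcal M$ has one element.
Then the distribution of the exact mean rates $\bar r_i$ converges to that of $\Phi(H)$, and
\begin{equation}\label{eq:rates}
\frac1N\sum_i\Big(\bar r_i-\Phi\Big(\sum_jJ_{ij}\bar r_j\Big)\Big)^2\to0 .
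\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:steady}.
Eq.~\ref{eq:rates} is an $N$-dimensional rate equation for a particular wiring.
It plays the role of the equilibrium mean field equation of Ref.~\cite{ocker}, with the reset and the colored fluctuations contained in $\Phi$.
For rate networks, counterparts of Eqs.~\ref{eq:gain} and~\ref{eq:rates} have been obtained within dynamic mean field theory~\cite{schuecker,shenhu,clark}.

\section{Discussion}
We showed that the self-consistent colored noise theory describes stochastic LIF networks at long times, under (A1)--(A3) and at any coupling strength.
The reset and the stochastic spike emission have different roles in the proof.
Resets at a positive rate make each neuron forget its past, which confines any dependence on the initial state to the frozen input.
Fluctuations in spike emission then force the frozen input to be Gaussian.

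The results give no convergence rate, and for nonstationary runs they concern most times rather than all times.
They do not decide when Eq.~\ref{eq:dmft} has one solution, or which of several solutions lives longest.
The floor and ceiling on $f$ exclude the exactly threshold-linear neuron.
We also treated a single population, with weights of both signs and no reciprocal correlations.
Balanced networks that obey Dale's law have mean couplings of order $\sqrt N$, and would need separate control of their common input.

\appendix

\section{The driven neuron}\label{app:single}
We call a Gaussian process \emph{regular} if its mean and variance are bounded and its mean square increments are at most $C|t-s|$.
It then has a continuous version of polynomial growth, and families with common constants are tight.
We write $K\preceq K'$ if $K'-K$ is positive semidefinite, and $y\otimes y$ for the kernel $y(t)y(s)$.
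A centered Gaussian process whose covariance is below that of a regular one is regular.

The spikes in a bounded interval depend only on $U$ and $u$ since the last sure spike before it.
They are determined by finitely many comparisons between marks $z$ and values of $f$, and almost surely there are no ties.
The time since the last sure spike, $G$, and $\Lk$ all have exponential tails.
So for regular inputs, up to an error that is uniformly small in probability, $x$ on a bounded interval is an almost surely continuous function of $(\eta,U)$ on a larger bounded interval.
Convergence in law of $(\eta,U)$ therefore implies that of $(x,\eta)$.
We refer to this as \emph{locality}.

Let $\rho(t;\eta)\in[a,b]$ be the mean of $f(v(t))$ for the neuron driven by $\eta$.
Let $\rho_K(t;\eta)$ be the average of $\rho(t;\eta+\xi)$ over a regular centered Gaussian $\xi$ with covariance $K$.

\begin{lemma}\label{lem:single}
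There are $\kappa\in(0,1]$, $c>0$, and a measure $k$ on $[0,\infty)$ with $\int e^{\kappa s}k(ds)<\infty$, such that for all inputs and all $\varphi\in L^1\cap L^2$,
\begin{gather}
|\rho(t;\eta)-\rho(t;\eta')|\le\int|\eta-\eta'|(t-s)\,k(ds),\label{eq:lip}\\
\Var\Big(\int\varphi\,dn\,\Big|\,\eta\Big)\ge c\int\varphi^2dt .\label{eq:noise}
\end{gather}
Eq.~\ref{eq:lip} also holds for $\rho_K$.
\end{lemma}

\begin{proof}
Drive two neurons with the same $U$, and let $w=G\ast(\eta-\eta')$.
Condition on the time $\tau_0$ of the last sure spike before $t$.
As long as the spikes after $\tau_0$ agree, the intensities at time $s$ differ by at most $C(|w(s)|+|w(\tau)|)$, where $\tau$ is the last spike.
This spike is either $\tau_0$ or a later point of $U$, so $|w(\tau)|$ has mean at most $V=|w(\tau_0)|+b\int_{\tau_0}^t|w|$.
The first disagreement occurs at a rate equal to the difference of the intensities. Hence
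\[
|\rho(t;\eta)-\rho(t;\eta')|\le C|w(t)|+C\big\langle(1+t-\tau_0)V\big\rangle .
\]
Since $t-\tau_0$ is exponential with rate $a$, Eq.~\ref{eq:lip} holds with $k=C(\delta_0+e^{-as/2}ds)\ast|G|$ and $\kappa=\min(\beta,a/4)$.
Averaging gives it for $\rho_K$.

For Eq.~\ref{eq:noise}, we may take $\varphi$ compactly supported and condition on the history before an earlier even integer time.
Call a block $B_j=(2j,2j+1]$ free if there is a spike in $(2j+1,2j+2]$.
This has probability at least $1-e^{-a}$.
Condition on all spikes outside the free blocks.
The contents of a free block affect the likelihood only until the first spike after it, so the free blocks are conditionally independent.
Relative to a unit Poisson process, a configuration of $p$ spikes in one of them has an unnormalized density between $a^{p+1}e^{-2b}$ and $b^{p+1}$.
The normalized density is thus bounded below for $p=0$ and $p=1$.
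Comparing these two cases gives a conditional variance of at least $c'\int_{B_j}\varphi^2$.
Sum over $j$, repeat with the blocks shifted by one, and average the two bounds.
\end{proof}

\section{Entropy bound for a fixed connectivity}\label{app:entropy}
The next lemma is a fixed-$\bm J$ version of the large deviation upper bound used in Refs.~\cite{bag,moynot}.
Its use to constrain all processes that a typical matrix can support is in the spirit of the entropy inequalities for random regular graphs~\cite{backhausz}.
We use standard properties of relative entropy~\cite{dupuis}: the chain rule, joint weak lower semicontinuity, convergence along increasing families of marginals, and
\begin{equation}\label{eq:dv}
\KL(\pi\|\pi')=\sup_\phi\big(\langle\phi\rangle_\pi-\ln\langle e^\phi\rangle_{\pi'}\big).
\end{equation}
On a Polish space, a fixed countable family of bounded Lipschitz $\phi$ suffices.

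Fix a Polish space $\mathcal X$, a probability measure $\Pi$ on it, and a Borel map $X:\mathcal X\to\mathbb R^p$.
For $\omega\in\mathcal X^N$, write $X_i=X(\omega_i)$.
Let $\pi^N$ be the empirical law of $(\omega_i,\sum_jJ_{ij}X_j)$.
Let $\bar X^N$, $Q^N$, and $F^N$ be the averages over $i$ of $X_i$, $X_iX_i^T$, and $|X_i|^4$.

\begin{lemma}\label{lem:entropy}
For almost every $W$ the following holds.
Let $\omega$ be random, with density $p_N$ relative to $\Pi^N$ conditionally on some auxiliary variable.
The density may depend on $W$ in any way.
Suppose that along a subsequence $F^N$ is tight, and $(\pi^N,\bar X^N,Q^N,N^{-1}\ln p_N(\omega))$ converges in law to $(\pi,\bar X,Q,S)$.
Then almost surely
\begin{equation}
\KL\big(\pi\,\big\|\,\Pi\otimes\mathcal N(J_0\bar X,g^2Q)\big)\le S .
\end{equation}
\end{lemma}

\begin{proof}
Fix a bounded Lipschitz $\phi$ and an integer $F$.
Let $e^{\phi^*(\omega_i;\bar X,Q)}$ be the average of $e^{\phi(\omega_i,y)}$ over $y\sim\mathcal N(J_0\bar X,g^2Q)$, and let $A(\bar X,Q)=\ln\int e^{\phi^*}d\Pi$.
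For fixed $\omega$, the rows of $\bm J$ are independent.
Lindeberg's theorem applies to each row, uniformly on $\{F^N\le F\}$.
So, uniformly on that set, the average over $W$ is
\[
\Ex_W\,e^{N\langle\phi\rangle_{\pi^N}}=\exp\Big(\sum_i\phi^*(\omega_i;\bar X^N,Q^N)+o(N)\Big).
\]
Cover the bounded range of $(\bar X^N,Q^N)$ by finitely many cells on which $\phi^*$ varies by at most $\epsilon$, uniformly in $\omega_i$.
On each cell, fix $(\bar X,Q)$ and integrate over $\Pi^N$. As $\epsilon$ is arbitrary,
\[
I_N:=\int_{F^N\le F}\exp\Big(N\big[\langle\phi\rangle_{\pi^N}-A(\bar X^N,Q^N)\big]\Big)\,d\Pi^N
\]
has $\Ex_WI_N\le e^{o(N)}$.
By Markov's inequality and the Borel--Cantelli lemma, $I_N\le e^{o(N)}$ for almost every $W$, for all $F$ and all $\phi$ in the countable family.
This event does not involve $p_N$.

Now let $\omega$ have density $p_N$.
The integrand of $I_N$, divided by $p_N(\omega)$, has mean at most $I_N$.
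So with probability tending to one, either $F^N>F$ or
$\langle\phi\rangle_{\pi^N}-A(\bar X^N,Q^N)\le N^{-1}\ln p_N+\epsilon$.
Let $N\to\infty$, then $F\to\infty$ and $\epsilon\to0$, and use Eq.~\ref{eq:dv}.
\end{proof}

We use only countably many triples $(\mathcal X,\Pi,X)$.
In Appendix~\ref{app:limit}, $\Pi$ is a Poisson law on an integer window and $X$ samples the output at rational times.
In Appendix~\ref{app:aux}, $\Pi$ is a finite product of Wiener laws on an integer window, possibly times a uniform law on a finite set, and $X$ lists Fourier coefficients.
One set of $W$ of full probability therefore serves throughout.

\section{Long-time limits: proof of Proposition~\ref{prop:limit}}\label{app:limit}
The process $\sum_jJ_{ij}n_j$ is the sum of a drift and a martingale.
The drift has velocity $(\bm Jf(\bm v))_i$, whose mean square over $i$ is at most $M^2b^2$.
The martingale has predictable variation at most $M^2b$ per unit time, and its jumps vanish as $N\to\infty$.
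Since the spikes are points of $U_i$, we have $\Ex x_i(s)^4\le C$.
Doob's inequality then gives, for all $s$,
\begin{equation}\label{eq:sup}
\frac1N\sum_i\Ex\sup_{[s,s+1]}\eta_i^2\le C .
\end{equation}
These bounds make the law of $(\theta_tx_i,\theta_t\eta_i)$ tight when $i$ and $t$ are uniform, with continuous limits for the input (\cite{js}, Ch.~VI).
Hence the laws of $\nu_t^N$ are tight.

Let $\mathbf P$ be a limit.
The law of large numbers for the $U_i$ shows that $\mathbf P$-almost every $\nu$ is admissible.
Since $T_N\to\infty$, $\mathbf P$ is shift invariant, and Poincar\'e's recurrence theorem completes (P1).
For (P2), apply Skorokhod's representation to $\nu^N_t$ together with the tight variable $\sum_{j\in\mathbb Z}2^{-|j|}\langle x(j)^4\rangle_{\nu_t^N}$, and use $x(s)\le e\,x(\lceil s\rceil)$.

For (P3), fix an integer $L$.
We may take $t\ge L$ and measure time from $t$.
On the window $(-L,L]$, let
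\[
x^L(s)=x(s)-e^{-(s+L)}x(-L),\qquad\eta^L(s)=\eta(s)-e^{-(s+L)}\eta(-L),
\]
and set both to zero before it.
Then $x_i^L$ depends only on spikes in the window, and $\bm\eta^L=\bm J\bm x^L$.
Let $\Pi$ be the unit Poisson law on the window.
Given $t$ and the earlier history, the spikes have density $\prod_i\Lambda_i$ relative to $\Pi^N$, where
\[
\ln\Lambda_i=\int\ln\lambda_i\,dn_i-\int(\lambda_i-1)\,ds,\qquad\lambda_i(s)=f(v_i(s^-)).
\]
Define $\lambda_i^0$ and $\Lambda_i^0$ in the same way, for a neuron with the same spikes that is reset at $-L$ and has input $\eta_i^L$.

Let $b_i=\sup_{s\le-L}e^{\beta(s+L)}|\eta_i(s)|$.
Then $|\eta_i-\eta_i^L|(s)\le b_ie^{-\beta(s+L)}$ for all $s\le L$.
By (A2) and Eq.~\ref{eq:voltage}, after the first spike of neuron $i$ in the window we have $|\lambda_i-\lambda_i^0|(s)\le Cb_ie^{-\beta(s+L)}$.
If the wait for that spike is $w_i$, then
\[
|\ln\Lambda_i-\ln\Lambda^0_i|\le C\Big(1+w_i+b_i+b_i\int e^{-\beta(s+L)}dn_i\Big).
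\]
Let $B^N$ be the average of the right side over $i$.
Eq.~\ref{eq:sup} gives $\Ex B^N\le C$, uniformly in $L$.
Along a further subsequence, $B^N$ converges jointly with the other variables to a limit $B$.

The function $\ln\Lambda^0$ is almost surely continuous under admissible laws, and is bounded by a constant times $L$ plus the spike count.
Its empirical average therefore converges to $\langle\ln\Lambda^0\rangle_\nu$.
Let $\nu^L$ be the law of $(x^L,\eta^L)$ under $\nu$, and let $\gamma^L$ be the Gaussian law of $\eta^L$ under $\bar\nu$.
Lemma~\ref{lem:entropy}, applied to increasing sets of sampling times, gives
\[
\KL(\nu^L\|\Pi\otimes\gamma^L)\le\langle\ln\Lambda^0\rangle_\nu+B .
\]
Equivalently, $\KL(\nu^L\|\bar\nu^L)\le B$, where $\bar\nu^L=\Lambda^0\cdot(\Pi\otimes\gamma^L)$ describes a neuron reset at $-L$ and driven by an input with law $\gamma^L$.
As $L\to\infty$, $\nu^L\to\nu$, because (P2) bounds $\langle\eta(-L)^2\rangle_\nu$.
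Also $\bar\nu^L\to\bar\nu$, by locality.
Lower semicontinuity and Fatou's lemma give $\int\KL(\nu\|\bar\nu)\,d\mathbf P\le C$. \qed

\section{The frozen input: proof of Proposition~\ref{prop:frozen}}\label{app:frozen}
We isolate the frozen input with an idempotent limit of time shifts, a device from ergodic theory~\cite{furstenberg}.
Let $\mathcal H$ be the closed span of the variables $x(s)$ in $L^2(\nu)$.
Let $\mathcal S$ be the set of contractions $R$ of $\mathcal H$ for which there are times $t_k\to\infty$ with
\begin{equation}\label{eq:return}
\theta_{t_k}\nu\to\nu,\qquad x(s+t_k)\to Rx(s)\quad\text{weakly, for all }s .
\end{equation}
This set is nonempty.
Indeed, Eq.~\ref{eq:moments} lets us extract weak limits along any sequence of return times.
They define a contraction, because $\|\sum_jc_jx(s_j+t_k)\|\to\|\sum_jc_jx(s_j)\|$.

A diagonal argument shows that $\mathcal S$ is closed, hence compact, in the weak operator topology.
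It is also a semigroup.
If $R$ and $R'$ arise from $t_k$ and $t'_l$, then $RR'$ arises from $t_l'+t_{k(l)}$, with $k(l)$ growing fast enough.
A nonempty compact Hausdorff semigroup with separately continuous multiplication contains an idempotent~\cite{ellis}.
An idempotent contraction is an orthogonal projection.
Fix such a projection $P\in\mathcal S$ and its times $t_k$, and put $m(s)=Px(s)$.

By Eq.~\ref{eq:dmft}, the map $x(s)\mapsto\eta(s)$ extends to a bounded linear map $\mathcal J:\mathcal H\to L^2(\bar\nu)$.
Define $h(s)=\mathcal Jm(s)$ and $\xi=\eta-h$.
Under $\bar\nu$ these are regular Gaussian processes, and they are independent because $P$ is orthogonal.
Eq.~\ref{eq:return} gives $\langle m(s)\rangle_\nu=\langle x(s)\rangle_\nu$, so $\xi$ is centered.
Its covariance is $\Sigma=g^2\langle(x-m)\otimes(x-m)\rangle_\nu$.

Under $\bar\nu$, convergence of means and covariances shows that $(\eta,\theta_{t_k}\eta)$ tends in law to $(h+\xi,h+\xi')$, where $\xi'$ is an independent copy of $\xi$.
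Also, $U$ and $\theta_{t_k}U$ become independent.
By locality, the path $(x,\eta)$ and its shift become conditionally independent copies given $h$.
So for bounded, almost surely continuous $\phi$, and bounded continuous $\psi$,
\begin{equation}\label{eq:mix}
\langle\psi\cdot\phi\circ\theta_{t_k}\rangle_{\bar\nu}\to\big\langle\psi\,\langle\phi\,|\,h\rangle_{\bar\nu}\big\rangle_{\bar\nu} .
\end{equation}
By density, this holds for all $\psi\in L^1(\bar\nu)$.
Property (P3) allows the choice $\psi=d\nu/d\bar\nu$, for which the left side tends to $\langle\phi\rangle_\nu$.
Thus $\nu$ and $\bar\nu$ have the same conditional law given $h$.
Next, take $\phi$ to be a truncation of $x(s)$, and $\psi$ a bounded function times $d\nu/d\bar\nu$.
Comparing Eqs.~\ref{eq:return} and~\ref{eq:mix} gives
\begin{equation}\label{eq:m}
m=\langle x\,|\,h\rangle=\Lk\rho_\Sigma(\cdot\,;h)\qquad\nu\text{-almost surely}.
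\end{equation}
This proves Eq.~\ref{eq:sigma}. \qed

We record two consequences.
First, (P2) and Fatou's lemma give $\|\mathcal Jy\|_{L^2(\nu)}\le M\|y\|$ for finite combinations $y$ of the $x(s)$, and hence on $\mathcal H$.
In particular, $\langle h(s)^2\rangle_\nu$ is bounded.
More generally, let $\hat y$ be a bounded, $\nu$-almost surely continuous function of the path, and evaluate it on the paths in (P2) to get a vector $\hat{\bm y}$.
In any limit of the empirical laws of $(x_i,\eta_i,(\bm J\hat{\bm y})_i)$, the same argument bounds the last coordinate, which we denote $J\hat y$:
\begin{equation}\label{eq:transfer}
\|J\hat y-\mathcal Jy\|_{L^2}\le M\|\hat y-y\|_{L^2(\nu)},\qquad y\in\mathcal H .
\end{equation}

Second, fix finitely many times $s$.
By Mazur's lemma, there are convex combinations $\mathcal A_j$ of the shifts $\theta_{t_k}$, $k\ge j$, with $\mathcal A_jx(s)\to m(s)$ in norm at each of them.
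Applying $\mathcal JP$ and $\mathcal J(1-P)$ gives
\begin{equation}\label{eq:recover}
\mathcal A_jh(s)\to h(s),\qquad\mathcal A_j\xi(s)\to0\qquad\text{in }L^2(\nu)\text{ and }L^2(\bar\nu).
\end{equation}

\section{The auxiliary network: proof of Proposition~\ref{prop:gauss}}\label{app:aux}
In this appendix, $h$ has its law under $\nu$.

\subsection{Choice of the noise}
For a covariance $K\preceq\Sigma$, let $\delta$ be centered Gaussian with covariance $K$, independent of $h$, and define
\[
\mathcal G(K)=g^2\big\langle\Cov\big(\Lk\rho_{\Sigma-K}(\cdot\,;h+\delta)\,\big|\,h\big)\big\rangle .
\]
Here $\rho_{\Sigma-K}(\cdot\,;h+\delta)$ is the conditional mean of $\rho(\cdot\,;h+\xi)$, given $h$ and a Gaussian summand $\delta$ of $\xi$.
By Jensen's inequality, $\mathcal G$ is increasing for $\preceq$.

Let $B$ be a Brownian motion on $\mathbb R$.
Let $\Gamma$ be the covariance of $g\sqrt c\,\Lk\dot B$, and let $\Gamma_+\preceq\Gamma$ be that of $g\sqrt c\,\Lk(1_{t>0}\dot B)$.
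Eqs.~\ref{eq:sigma} and~\ref{eq:noise}, with the law of total covariance, give
\begin{equation}\label{eq:room}
\Sigma\succeq\mathcal G(\Sigma)+\Gamma .
\end{equation}
Hence the iterates $K_0=0$, $K_{j+1}=\mathcal G(K_j)+\Gamma_+$ increase and stay below $\Sigma$.
By causality, they vanish when either time is negative.
By Eq.~\ref{eq:lip}, their limit $\Delta\preceq\Sigma$ satisfies $\Delta=\mathcal G(\Delta)+\Gamma_+$.

Define
\[
\tilde\rho(t;h,\delta)=\rho_{\Sigma-\Delta}(t;h+\delta),\qquad
\Psi(t;h,\delta)=\tilde\rho(t;h,\delta)-\rho_\Sigma(t;h).
\]
Take $h$, $\delta^*\sim\mathcal N(0,\Delta)$, and $B$ independent.
Let $dZ^*=\Psi(t;h,\delta^*)\,dt+\sqrt c\,dB$ for $t>0$, with $Z^*=0$ before, and let $z^*=\Lk\dot Z^*$.
By construction,
\begin{equation}\label{eq:ideal}
\langle z^*\,|\,h\rangle=0,\qquad g^2\langle z^*\otimes z^*\rangle=\Delta .
\end{equation}

\subsection{Construction and limit of the network}
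Fix an integer $T$ and $\epsilon>0$.
Choose a $\nu$-almost surely continuous function $\hat h$ of the path that takes finitely many values, say $q$, each a continuous function of compact support, with
\begin{equation}\label{eq:label}
\Big\langle(\hat h-h)^2(0)+\int e^{-\kappa|s|}(\hat h-h)^2(s)\,ds\Big\rangle_\nu\le\epsilon^2 .
\end{equation}
Evaluating $\hat h$ on the paths in (P2) assigns a label $\hat h_i$ to each neuron.
The labels depend on $\bm J$ in an unknown way.
On $[0,T]$, with independent Brownian motions $B_i$ and zero initial data, define
\begin{equation}\label{eq:aux}
dZ_i=\Psi(t;\hat h_i,\delta_i)\,dt+\sqrt c\,dB_i,\qquad z_i=\Lk\dot Z_i,\qquad\bm\delta=\bm J\bm z .
\end{equation}
The drift is bounded and Lipschitz, so there is a unique solution.

\begin{lemma}\label{lem:aux}
Along a subsequence, the empirical law of $(\hat h_i,\delta_i,Z_i)$ converges in probability to a deterministic law.
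That law can be coupled to $(h,\delta^*,Z^*)$ so that Eq.~\ref{eq:label} holds, and so that $\delta-\delta^*$ and $\dot Z-\dot Z^*$ have root mean square norm at most $C_T\epsilon$ in $L^2[0,T]$.
\end{lemma}

\begin{proof}
We use the norm $\|y\|_\sigma^2=\int_0^Te^{-2\sigma t}y^2dt$, which includes an expectation when we compare random processes.
In this norm, $\Lk$ has operator norm at most $1/\sigma$, and convolution with $k$ is bounded uniformly in $\sigma>0$.

\emph{Concentration.}
Shift $\dot{\bm B}$ by a function $\bm w$.
For large $\sigma$, Eq.~\ref{eq:lip} and $\|\bm J\|\le M$ show that $\dot{\bm Z}$ and $\dot{\bm\delta}$ change by at most $C_T\|\bm w\|$ in $L^2([0,T];\mathbb R^N)$.
By the Gaussian Poincar\'e inequality~\cite{bogachev}, empirical averages of uniformly Lipschitz functions of the paths have variance $\mathcal O(1/N)$.

Now take independent replicas $\alpha=1,2,\dots$ of Eq.~\ref{eq:aux}, with the same labels and the same $\bm J$.
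The mean empirical laws of $(\hat h_i,(\delta_i^\alpha,Z_i^\alpha)_\alpha)$ are tight, as in Appendix~\ref{app:limit}, and are exchangeable in $\alpha$.
By concentration, the empirical laws converge along a subsequence to a deterministic exchangeable law $\pi$.
The moments of the $z^\alpha$ converge too.
Under $\pi$, each $B^\alpha=(Z^\alpha-\int\Psi^\alpha dt)/\sqrt c$ is a Brownian motion in the joint filtration, since this property passes to weak limits.

\emph{Replica fluctuations are Gaussian.}
Define a law $\bar\pi$ as follows.
The label is uniform.
The $\delta^\alpha$ are jointly Gaussian, with means $J_0\langle z^\alpha\rangle_\pi$ and covariances $g^2\langle z^\alpha\otimes z^{\alpha'}\rangle_\pi$.
The label, this Gaussian family, and the Brownian motions $B^\alpha$ are independent, and $dZ^\alpha=\Psi^\alpha dt+\sqrt c\,dB^\alpha$.

Apply Lemma~\ref{lem:entropy} to $\omega_i=(\hat h_i,Z_i^1,\dots,Z_i^R)$, with $\Pi$ the uniform law times $R$ copies of the law of $\sqrt cB$.
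Take for $X$ increasing lists of Fourier coefficients of the $z^\alpha$.
Girsanov's formula gives
\[
S=\ln q+\frac R{2c}\Big\langle\int_0^T\Psi^2dt\Big\rangle_\pi .
\]
On $R$ replicas, the log density of $\bar\pi$ relative to the reference law in Lemma~\ref{lem:entropy} is
$c^{-1}\sum_\alpha\big(\int\Psi^\alpha dZ^\alpha-\frac12\int(\Psi^\alpha)^2dt\big)$.
The stochastic integrals agree with those under $\pi$, because $\pi$ is absolutely continuous and both are limits of the same adapted sums.
The $\pi$-mean of this log density is therefore $S-\ln q$.
Subtracting it and letting $R\to\infty$ gives $\KL(\pi\|\bar\pi)\le\ln q$.

Under $\bar\pi$, we can write $\delta^\alpha=\delta^0+\varepsilon^\alpha$.
Here $\delta^0$ is the limit of the averages over replicas, and the $\varepsilon^\alpha$ are independent centered Gaussian processes with covariance
$\Delta'=g^2\langle z^1\otimes z^1-z^1\otimes z^2\rangle_\pi$.
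The density $d\pi/d\bar\pi$ is invariant under finite permutations of replicas.
By the Hewitt--Savage zero-one law, it depends only on $(\hat h,\delta^0)$.
So under $\pi$ as well, the $\varepsilon^\alpha$ and $B^\alpha$ are independent of each other and of $(\hat h,\delta^0)$, with unchanged laws.

Drop the replica index, and let $\bar z=\langle z\,|\,\hat h,\delta^0\rangle_\pi$. Then
\begin{equation}\label{eq:closure}
\Delta'=g^2\langle(z-\bar z)\otimes(z-\bar z)\rangle_\pi,\qquad\|\delta^0\|_\sigma\le M\|\bar z\|_\sigma .
\end{equation}
For the inequality, average $\bm\delta^\alpha=\bm J\bm z^\alpha$ over $R$ replicas, and use Fatou's lemma as $N\to\infty$ and then $R\to\infty$.

\emph{Identification.}
Couple $\varepsilon$ and $\delta^*$ so that $D=\|\varepsilon-\delta^*\|_\sigma$ is minimal.
Independently, draw $(h,\hat h)$ as under $\nu$, draw $\delta^0$ given $\hat h$ as under $\pi$, and use one independent $B$ for both $Z$ and $Z^*$.
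Eq.~\ref{eq:lip} gives
\begin{equation}\label{eq:contract}
\sigma\|z-z^*\|_\sigma\le\|\dot Z-\dot Z^*\|_\sigma\le C\big(\|\delta^0\|_\sigma+D\big)+C_T\epsilon .
\end{equation}
By Eq.~\ref{eq:ideal}, $\bar z$ is the conditional mean of $z-z^*$ given $(h,\hat h,\delta^0)$.
So both $\bar z$ and $z-\bar z-z^*$ have norm at most $\|z-z^*\|_\sigma$.
The centered Gaussian pair with the same joint covariance as $g(z-\bar z,z^*)$ is a coupling of $\varepsilon$ and $\delta^*$.
With Eq.~\ref{eq:closure}, this gives
\[
\|\delta^0\|_\sigma+D\le(M+g)\|z-z^*\|_\sigma .
\]
For $\sigma=2C(M+g)$, Eq.~\ref{eq:contract} now yields $\|\delta^0\|_\sigma+D\le C_T\epsilon$, and the lemma follows.
\end{proof}

\subsection{The frozen input is Gaussian}
Return to a single replica, and put $dY_i=dZ_i+\rho_\Sigma(t;\hat h_i)\,dt$ on $[0,T]$.
The inputs generated by these outputs are
\[
\bm\zeta=\bm J\Lk\dot{\bm Y}=\bm\delta+\bm J\hat{\bm m}^+,\qquad\hat m_i^+=\Lk\big(1_{t>0}\,\rho_\Sigma(\cdot\,;\hat h_i)\big).
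\]
For a path $y$, write $y^+(t)=1_{t>0}\,(y(t)-e^{-t}y(0))$.
By Eqs.~\ref{eq:m}, \ref{eq:lip}, and~\ref{eq:label}, $\hat m^+$ is within $C_T\epsilon$ of $m^+$.
By Eq.~\ref{eq:transfer}, each Fourier coefficient of $\bm J\hat{\bm m}^+$ is then within $C_T\epsilon$ of that of $h^+$ in the limit, and so also of that of $\hat h^+$.

Apply Lemma~\ref{lem:entropy} to $\omega_i=Y_i$, with $\Pi$ the law of $\sqrt cB$.
This time the labels are parameters of the density and are not part of $\omega$.
Girsanov's formula gives $S=\langle\int_0^T\tilde\rho^2dt\rangle/2c$, with no term $\ln q$.
Let $\epsilon\to0$, using Lemma~\ref{lem:aux} and lower semicontinuity, and then let the number of Fourier coefficients grow.
We obtain
\begin{equation}\label{eq:key}
\KL\big(\mathrm{law}(Y,\zeta)\,\big\|\,\Pi\otimes\gamma\big)\le\frac1{2c}\int_0^T\langle\tilde\rho(t)^2\rangle\,dt
\end{equation}
on $[0,T]$, for the limiting processes
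\[
\zeta=h^++\delta^*,\qquad dY=\tilde\rho(t;h,\delta^*)\,dt+\sqrt c\,dB .
\]
Since $\Lk\dot Y=m^++z^*$, Eq.~\ref{eq:ideal} shows that $\gamma$ has mean $J_0\langle m^+\rangle_\nu$ and covariance $g^2\langle m^+\otimes m^+\rangle_\nu+\Delta$.
This is the law that $\zeta$ would have if $h$ were distributed as under $\bar\nu$.

The process $B$ is independent of $\zeta$.
Linear test functions in Eq.~\ref{eq:dv} therefore give
$\KL(\mathrm{law}(Y|\zeta)\|\Pi)\ge\int_0^T\langle\tilde\rho(t)|\zeta\rangle^2dt/2c$.
By the chain rule, Eq.~\ref{eq:key} becomes
\begin{equation}\label{eq:final}
\KL\big(\mathrm{law}(\zeta_{[0,T]})\,\big\|\,\gamma_{[0,T]}\big)\le\frac1{2c}\int_0^T\big\langle\Var\big(\tilde\rho(t)\,|\,\zeta_{[0,T]}\big)\big\rangle\,dt .
\end{equation}

The right side vanishes as $T\to\infty$, for two reasons.
First, $\tilde\rho(t)=\rho_{\Sigma-\Delta}(t;\zeta+h-h^+)$, and $(h-h^+)(s)$ has $L^2$ norm at most $Ce^{-\kappa s}$ for all real $s$.
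Comparing with $\rho_{\Sigma-\Delta}(t;\zeta)$ in Eq.~\ref{eq:lip} bounds the integrand by $Ce^{-2\kappa t}$, uniformly in $T$.
Second, $\Delta\preceq\Sigma$, so Eq.~\ref{eq:recover} gives $\mathcal A_j\delta^*(s)\to0$, and
\begin{equation}\label{eq:read}
\mathcal A_j\zeta(s)\to h(s).
\end{equation}
Thus $h$, $\delta^*$, and $\tilde\rho$ are functions of $\zeta_{[0,\infty)}$.
By martingale convergence, the integrand tends to zero for each $t$.

The left side of Eq.~\ref{eq:final} is nondecreasing in $T$, so it is zero, and $\zeta$ has law $\gamma$.
Eq.~\ref{eq:read} holds whether $h$ is drawn from $\nu$ or from $\bar\nu$.
The two laws of $h$ therefore have the same finite-dimensional marginals. \qed

\section{Steady states: proof of Theorem~\ref{thm:rates}}\label{app:steady}
\emph{Existence.}
Consider pairs $(r,Q)$, where $r\in[a,b]$ and $Q$ is a real positive definite function with $Q(0)\le C$ and $Q(0)-Q(t)\le C|t|$.
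They form a compact convex set for locally uniform convergence.
Drive a neuron with a stationary Gaussian input of mean $J_0r$ and covariance $g^2Q$, and return $(\langle x\rangle,\langle x(0)x(\cdot)\rangle)$.
For large $C$ this maps the set into itself, by Eq.~\ref{eq:moments}, and it is continuous by locality.
The Schauder--Tychonoff theorem gives a fixed point.

\emph{Structure.}
In a steady state, write $\eta=h+\xi$, where $h$ contains the mean and the point spectrum.
Let $H$ be the zero-frequency part of $h$, including the mean.
A stationary Gaussian process with atomless spectrum is weakly mixing, and functions of a Gaussian process with pure point spectrum have pure point spectrum~\cite{cfs}.
Since $U$ is mixing, the point spectrum part of $x$ is $m=\langle x|h\rangle$.
Matching spectra in Eq.~\ref{eq:dmft} shows that $h$ has covariance $g^2\langle m\otimes m\rangle$, and that $\xi$ has the covariance $\Sigma$ of Eq.~\ref{eq:sigma}.
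So Eq.~\ref{eq:room} holds.

Since $\Sigma\succeq\Gamma$, the Cameron--Martin space of $\xi$ contains all smooth functions of compact support.
The map $h\mapsto\Lk\rho_\Sigma(t;h)$ is therefore differentiable in those directions, with a derivative that is continuous in $h$.
By Eq.~\ref{eq:lip} and density, it is differentiable in all directions of polynomial growth.
Its derivative has a kernel with $|\chi_h(t,s)|\le Ce^{-\kappa(t-s)}1_{s<t}$.
Define the order-preserving linear map $\mathcal TK=g^2\langle\chi_hK\chi_h^T\rangle$.
Projecting $\Lk\rho(\cdot\,;h+\xi)$ onto linear functions of $\xi$ gives $\mathcal G(\Sigma)\succeq\mathcal T\Sigma$.
Iterating Eq.~\ref{eq:room}, we find
\[
\sum_{j\ge0}\mathcal T^j\Gamma(0,0)\le\Sigma(0,0).
\]

Let $\psi_j(s)$ be the kernel of $g^j\chi_{h_1}\cdots\chi_{h_j}\Lk$ at output time zero, where the $h_l$ are independent copies of $h$.
Then $\mathcal T^j\Gamma(0,0)=g^2c\langle\|\psi_j\|_2^2\rangle$.
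This is summable, so $\liminf_jj\langle\|\psi_j\|_2^2\rangle=0$.
Also $|\psi_j(s)|\le C^je^{-\kappa|s|/2}$.
Splitting the integral at a large multiple of $j$ gives $\|\psi_j\|_1^2\le Cj\|\psi_j\|_2^2+e^{-j}$ for $j\ge1$.
Consequently,
\begin{equation}\label{eq:decay}
\liminf_j\,\mathcal T^jK(0,0)=0\qquad\text{whenever }K=\langle\Lk y\otimes\Lk y\rangle\text{ with $y$ bounded}.
\end{equation}

Let $K_o$ be the covariance of $h-H$, and let $K=g^2\langle\Cov(m|H)\rangle$.
The conditional mean $\langle m|H\rangle$ is constant in time, so $K$ and $K_o$ have the same spectrum away from zero frequency.
As $K_o$ has no mass at zero, $K_o\preceq K$.
The Gaussian Poincar\'e inequality gives $K\preceq\mathcal TK_o\preceq\mathcal TK$.
Eq.~\ref{eq:decay} then forces $K=0$, so $h=H$ and $m=\Phi(H)$.
For the constant kernel, we now have $\mathcal T^j1=(g^2\langle\Phi'(H)^2\rangle)^j$.
Eq.~\ref{eq:decay} gives Eq.~\ref{eq:gain}, which proves (a).

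\emph{Two runs.}
By Proposition~\ref{prop:limit} and Theorem~\ref{thm:main}, the joint empirical law of the runs converges along subsequences to a self-consistent law of pairs.
On the events $A_t$, both marginals of the limit are $\nu$.
In each marginal, the time averages of $\eta$ and $x$ over $[0,L]$ converge in $L^2$ to $H$ and $\Phi(H)$, at rates that depend only on $\nu$.
The two limits $H$ and $H'$ are jointly Gaussian, with equal means and variances.
Eq.~\ref{eq:dmft} gives
\[
\langle(H-H')^2\rangle=g^2\big\langle(\Phi(H)-\Phi(H'))^2\big\rangle\le g^2\langle\Phi'(H)^2\rangle\,\langle(H-H')^2\rangle .
\]
The inequality follows by expanding $\Phi$ in Hermite polynomials and using $1-\varrho^j\le j(1-\varrho)$ for their correlation coefficient $\varrho$.
By Eq.~\ref{eq:gain}, $H=H'$.
Since $(\bm J\bm r)_i$ is the time average of $\eta_i$, and the fourth moments of the outputs are bounded, Eq.~\ref{eq:same} follows.

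For (c), apply (b) to two independent copies of the stationary run, with $\epsilon_N\to0$ slowly enough that $A_t$ has probability tending to one.
We have $\Ex r_i=\bar r_i$ and $\Ex(r_i-r_i')^2=2\Ex(r_i-\bar r_i)^2$.
So $\bm r$ approximates $\bar{\bm r}$ in normalized mean square as $N\to\infty$ and then $L\to\infty$.
Both claims follow, because $\Phi$ is Lipschitz and $\|\bm J\|\le M$. \qed

\end{document}
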